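# THE OPTIMAL RATE OF CONVERGENCE FOR COMPRESSED SENSING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Iterative Hard Thresholding applies the sampling matrix and its transpose once per iteration and converges at a rate that does not depend on the size of the problem. We determine the best guarantee of this kind that any algorithm can have. Let $\delta$ be the restricted isometry constant and let $\rho=\delta/(1+\sqrt{1-\delta^2})$. If $\delta$ is below the sharp threshold for Basis Pursuit, the optimal worst case error after $T$ iterations is $\rho^T\exp(\Theta(T^{1/3}))$, and a new thresholding algorithm attains it. An oracle that knows the support attains $\Theta(\rho^T)$, so that finding the support costs only $\Theta(T^{1/3})$ of the $T$ iterations. At and above the threshold, no algorithm converges at any dimension free rate. The lower bounds are unconditional and include randomised algorithms.

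**Index Terms**— Compressed Sensing, Iterative Thresholding, Chebyshev Acceleration, Oracle Complexity

## 1. INTRODUCTION

In compressed sensing, a vector $x\in\mathbb R^N$ with a good $K$-term approximation $x_K$ is to be estimated from

$$y=\Phi x+e,\qquad \Phi\in\mathbb R^{M\times N}.$$

In large problems, the cost of reconstruction is usually measured by the number of products with $\Phi$ and $\Phi^T$. Blumensath and Davies [1] proved that, under a restricted isometry condition, $T$ iterations of Iterative Hard Thresholding (IHT) give an estimate with

$$\|\hat x-x\|_2\le \omega\|x_K\|_2+C\tilde\epsilon,\qquad \tilde\epsilon=\|x-x_K\|_2+\frac{\|x-x_K\|_1}{\sqrt K}+\|e\|_2,\tag{1}$$

where $\omega=2^{-T}$ and $C=5$. They called this near optimal, because an oracle that knows the support of $x_K$ has an error bound of the same order $\tilde\epsilon$.

That comparison concerns the second term in (1). The first term, which determines the amount of work, raises two further questions. For which restricted isometry constants can $\omega$ tend to zero independently of the dimensions? And how much faster is the oracle than the best algorithm that has to find the support?

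We answer both questions. Section 3 recalls earlier results, section 4 gives the algorithm and the matching upper and lower bounds, and sections 5 and 6 contain the proofs.

## 2. THEORETICAL PRELIMINARIES

We first fix the class of matrices and then the class of algorithms. Throughout, $\|\cdot\|$ is the Euclidean norm and $H_K$ keeps $K$ entries of largest magnitude and sets the others to zero.

### 2.1. Conditions on $\Phi$

Fix real numbers $t>1$ and $0<\delta<1$, and put $\alpha=1-\delta$ and $\beta=1+\delta$. We call $\Phi$ *admissible* if its restricted isometry constant satisfies $\delta_{\lceil tK\rceil}\le\delta$, that is, if

$$\alpha\|v\|^2\le\|\Phi v\|^2\le\beta\|v\|^2$$

for all $\lceil tK\rceil$-sparse $v$. Two quantities govern our results:

$$\rho=\frac{\sqrt\beta-\sqrt\alpha}{\sqrt\beta+\sqrt\alpha}=\frac{\delta}{1+\sqrt{1-\delta^2}},\qquad 
\delta_*=\begin{cases}t/(4-t),&t<4/3,\\ \sqrt{1-1/t},&t\ge4/3.\end{cases}$$

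Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $t$ and $\delta$ and may change from line to line.

**Lemma 1** (Needell and Tropp, Proposition 3.5 in [2]). *For admissible $\Phi$ and every $v$, we have $\|\Phi v\|\le\sqrt\beta\,(\|v\|+\|v\|_1/\sqrt K)$.*

In particular, $\|y-\Phi x_K\|\le\sqrt2\,\tilde\epsilon$. Splitting the support in two also shows that $\|\Phi v\|\le2\|v\|$ for $2K$-sparse $v$.

### 2.2. Counting iterations

A *$T$-iteration algorithm* receives $y$, $N$, $K$, $t$ and $\delta$. It may multiply at most $2T$ adaptively chosen vectors by $\Phi$ or by $\Phi^T$, in any order, and has no other access to $\Phi$. It may use randomness and unlimited computation on real numbers.

Let $\omega_T$ be the infimum of all $\omega$ for which some $T$-iteration algorithm satisfies (1) with probability at least $1/2$, for all $K,M,N$, all admissible $\Phi$ and all $x$ and $e$. In this definition, $C$ may be any finite constant independent of $K$, $M$ and $N$. It may even depend on $T$.

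## 3. ITERATIVE HARD THRESHOLDING, BASIS PURSUIT AND THE ORACLE

Three methods serve as benchmarks. Of the results in this section, only theorem 2 is used in our proofs.

### 3.1. Iterative Hard Thresholding

IHT is the iteration $x^{[n+1]}=H_K(x^{[n]}+\Phi^T(y-\Phi x^{[n]}))$. For $t=3$, the analysis in [1] gives, after rescaling $\Phi$, the contraction factor $2\sqrt8\,\delta/(1+\delta)$. This was reduced to $\sqrt3\,\delta$ in [3] and to about $1.618\,\delta$ in [4]. Variants with conjugate directions or momentum are analysed in [5], [6]. For comparison, $\rho\approx\delta/2$ for small $\delta$.

### 3.2. Basis Pursuit

The range of $\delta$ in which $\ell_1$ minimisation works is known.

**Theorem 2** (Cai and Zhang [7] for $t\ge4/3$, Zhang and Li [8] for $t<4/3$). *If $\delta_{\lceil tK\rceil}<\delta_*$, then every $K$-sparse $x$ is the unique minimiser of $\|z\|_1$ subject to $\Phi z=\Phi x$.*

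This threshold is sharp for Basis Pursuit [9], [7] and for the LASSO [10]. These statements concern particular estimators and do not limit other algorithms. Linear convergence of first order methods for $\ell_1$ problems is studied in, for example, [11], [12].

### 3.3. The oracle

Given the support of $x_K$, only a least squares problem remains. Chebyshev iteration [13] then achieves (1) with $\omega=2\rho^T$. The optimality of Chebyshev-type methods for linear equations goes back to Nemirovsky [14].

## 4. WINDOWED CHEBYSHEV THRESHOLDING

The algorithm combines its last $L$ iterates, where $L=\max(L_0,\lceil T^{1/3}\rceil)$ and $L_0$ is a constant. Define a window and its autocorrelation by

$$w_i=\sqrt{\tfrac2{L+1}}\,\sin\tfrac{\pi i}{L+1}\quad(1\le i\le L),\qquad \varphi_l=\sum_iw_iw_{i+l},$$

with $w_i=0$ for all other $i$. For $l\ge1$, let

$$c_l=2\varphi_l\theta^l/\delta\quad(l\text{ odd}),\qquad c_l=-2\varphi_l\theta^l\quad(l\text{ even}).$$

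Here $\theta=\rho+O(L^{-2})$ is chosen so that $\sum_{l\ge1}c_l=1$, which is possible by lemma 7. Put

$$R_n=\theta^n\|y\|,\qquad \tau_n=BR_n\sqrt{L/K},\qquad \mu=\frac{48L}{(t-1)K},$$

$$\Gamma(z)=\|y-\Phi z\|+\|z-H_K(z)\|_1/\sqrt K .$$

The constants $A\ge1$ and $B$ are fixed in section 5.3. Start with $x^{[i]}=0$ for $i\le0$, regard $x^{[0]}$ as accepted, and write $a^{[i]}=x^{[i]}+\Phi^T(y-\Phi x^{[i]})$. Step $n\ge1$ has three parts.

1. **Filter.** Form $\;b^{[n]}=\sum_{l\text{ odd}}c_la^{[n-l]}+\sum_{l\text{ even}}c_lx^{[n-l]}$.

2. **Threshold.** With $U_n=\{j:|x^{[n-1]}_j|\le\tau_n\}$, set
$$x^{[n]}=\arg\min_z\ \tfrac12\|z-b^{[n]}\|^2+\mu\|z_{U_n}\|_1^2.\tag{2}$$
This soft thresholds the entries in $U_n$ at a common level and leaves the others unchanged.

3. **Test.** Accept $x^{[n]}$ if $\Gamma(x^{[n]})\le AR_n$. Otherwise, apply the repair procedure of lemma 12 to $x^{[n-1]}$, which gives a $K$-sparse $z$ at a constant cost. If $\|y-\Phi z\|\le R_n$, accept $z$ and restart by setting $x^{[i]}=z$ for all $i\le n$. If not, stop.

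The algorithm also stops when its $2T$ products are used up. It returns $H_K$ of the last accepted iterate. A step without repair needs one product with $\Phi$, one with $\Phi^T$ and $O(M+LN)$ further operations.

### 4.1. Main Result

**Theorem 3.** *Let $\delta<\delta_*$. For every admissible $\Phi$, all $x$ and $e$ and all $T\ge1$, Windowed Chebyshev Thresholding uses at most $2T$ products and returns a $K$-sparse $\hat x$ with*

$$\|\hat x-x\|\le\rho^Te^{CT^{1/3}}\|x_K\|+C\tilde\epsilon,$$

*where $C$ depends only on $t$ and $\delta$.*

### 4.2. Comparison to earlier methods

Firstly, the algorithm is deterministic, needs no knowledge of the noise level and covers the whole range of theorem 2. For $t=3$, this range is $\delta<\sqrt{2/3}\approx0.816$, against about $0.1$ in [1] and $0.618$ in [4]. At $\delta=0.09$, the factors per iteration in [1] and [4] are $0.47$ and $0.15$, whilst $\rho=0.045$. Our constants are not optimised, so this is a comparison for large $T$.

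Secondly, uniformity in $K$ and $x$ is the main difficulty. For a fixed sparse signal, one can wait until the support has been identified and then imitate the oracle. In the worst case, however, new coefficients emerge at every level of accuracy, and the acceleration has to continue whilst the support changes.

Finally, we borrow two design ideas. Exempting large entries from the penalty is familiar from support detection [15], and reading the coefficients of a method off a quadratic certificate follows [16]. The additional ingredient is the window, which resembles the IMS localisation formula of spectral theory. It costs $O(L^{-2})$ in the rate, but it limits the total cost of discovering the support to $O(L)$ iterations. Balancing $T/L^2$ against $L$ gives $T^{1/3}$.

### 4.3. Optimality of Main Result

The rate $\rho$, the exponent $1/3$ and the threshold $\delta_*$ are all best possible.

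**Theorem 4.** *For all sufficiently large $T$, we have $\omega_T\ge\rho^Te^{cT^{1/3}}$.*

**Theorem 5.** *If $\delta\ge\delta_*$, then $\omega_T\ge1/\sqrt2$ for every $T$.*

**Theorem 6.** *Let $\delta>\delta_*$ and let $K$ be large. For every deterministic algorithm that uses at most $cK$ products, there are an admissible $\Phi$ and a $K$-sparse $x\ne0$ such that, given $y=\Phi x$, the algorithm has error at least $\frac23\|x\|$.*

Thus, below the threshold, the number of iterations that is necessary and sufficient for $\omega=2^{-b}$ is

$$\frac{b}{\log_2(1/\rho)}+\Theta(b^{1/3}),$$

whereas the oracle needs $b/\log_2(1/\rho)+O(1)$. The transition at the threshold is discontinuous. For $t=2$, the optimal rate $\lim_T\omega_T^{1/T}$ increases to $\sqrt2-1$ as $\delta$ approaches $1/\sqrt2$, and then jumps to $1$.

These bounds concern the number of products. Unlike running time lower bounds such as [17], they need no complexity assumption. They do not exclude polynomial time recovery above $\delta_*$.

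## 5. PROOF OF THE MAIN RESULT

In this section $\delta<\delta_*$ and $y\ne0$, the case $y=0$ being immediate. We use the following notation.

- $x$ now denotes the $K$-sparse vector $x_K$, and $S\supseteq\operatorname{supp}x$ has $K$ elements.
- $\tilde e=y-\Phi x$ and $\nu=\|\tilde e\|\le\sqrt2\,\tilde\epsilon$.
- $D=I-\Phi^T\Phi$.
- $r^{[i]}=(x-x^{[i]})/R_i$.

We repeatedly use the inequality $\|x-H_K(z)\|\le2\|x-z\|$.

### 5.1. Preliminary lemmata

**Lemma 7.** *For $L\ge L_0$, there is a $\theta\in[\rho/2,(1+\rho)/2]$ with $|\theta-\rho|\le C/L^2$ and $\sum_{l\ge1}c_l=1$.*

*Proof.* The window has unit norm and differs from its unit shift by at most $\pi/L$ in norm. Hence $0\le1-\varphi_l\le\pi^2l^2/(2L^2)$ for all $l$. Summing the geometric series and using $2/\delta=\rho+1/\rho$ gives, uniformly for $0\le\theta\le(1+\rho)/2$,

$$\sum_{l\ge1}c_l-1=\frac{(\theta-\rho)(1/\rho-\theta)}{1-\theta^2}+O(L^{-2}).$$

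The right side changes sign between $\rho-C/L^2$ and $\rho+C/L^2$. $\square$

The next lemma extends the isometry to nearly sparse vectors without increasing $\delta$. It uses Maurey's sampling argument, as in the transfer principle of [18].

**Lemma 8.** *Let $C_1=6/(t-1)$. If $|P|\le K+(t-1)K/2$, then for every $v$*

$$|\langle Dv,v\rangle|\le\delta\big(\|v\|^2+C_1\|v_{P^c}\|_1^2/K\big).$$

*Proof.* Let $u=v_{P^c}$, which we may assume to be non-zero, and let $k=\lceil tK\rceil-|P|\ge(t-1)K/2$. Let $\xi$ equal $\|u\|_1\operatorname{sign}(u_j)$ times the $j$th unit vector with probability $|u_j|/\|u\|_1$. Let $Z$ be $v_P$ plus the average of $k$ independent copies of $\xi$. Then $Z$ is $\lceil tK\rceil$-sparse, $\mathbb E\|Z\|^2\le\|v\|^2+\|u\|_1^2/k$, and

$$\mathbb E\langle DZ,Z\rangle=\langle Dv,v\rangle+\big(\mathbb E\langle D\xi,\xi\rangle-\langle Du,u\rangle\big)/k .$$

All entries of $D$ are at most $\delta$ in magnitude, so the last term is at most $2\delta\|u\|_1^2/k$ in magnitude. Now use $|\langle DZ,Z\rangle|\le\delta\|Z\|^2$. $\square$

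The condition $\delta<\delta_*$ enters only through the following lemma.

**Lemma 9.** *There is an $\eta>0$, depending only on $t$ and $\delta$, such that for all $d$ and all $|P|=K$*

$$\eta\|d\|\le\|\Phi d\|+(\|d_{P^c}\|_1-\|d_P\|_1)_+/\sqrt K .$$

*Proof.* Suppose that this fails for some $d$, and let $\Delta=(\|d_{P^c}\|_1-\|d_P\|_1)_+$. Obtain $d'$ by increasing the magnitude of each entry of $d$ in $P$ by $\Delta/K$. Then $\|d'_{P^c}\|_1\le\|d'_P\|_1$ and

$$\|\Phi d'\|\le\|\Phi d\|+\sqrt2\,\Delta/\sqrt K\le\sqrt2\,\eta\|d'\|.$$

The matrix $\Phi'=\Phi(I-d'd'^T/\|d'\|^2)$ is therefore within $\sqrt2\,\eta$ of $\Phi$ in operator norm. For small $\eta$, it satisfies the hypothesis of theorem 2. But $\Phi'd'_P=\Phi'(-d'_{P^c})$, which contradicts that theorem. $\square$

It follows that $\Gamma$ certifies the error.

**Lemma 10.** *For every $z$, we have $\|x-z\|\le(2\Gamma(z)+\nu)/\eta$.*

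*Proof.* Let $d=x-z$. If $\|z\|_1\le\|x\|_1$, then $\|d_{S^c}\|_1\le\|d_S\|_1$. Otherwise, let $P$ index the $K$ largest entries of $z$. Then $\|x\|_1\le\|z\|_1$ gives $\|d_{P^c}\|_1\le\|d_P\|_1+2\|z_{P^c}\|_1$. In both cases, apply lemma 9. $\square$

The next lemma says that the $K$ coefficients form a single budget, shared by all scales.

**Lemma 11.** *Let $s_i=2^{-i}\max\{\|x_Z\|_1:\|x_Z\|\le2^i\}$, where $Z$ ranges over index sets. Then $\sum_{i\in\mathbb Z}s_i^2\le16K$.*

*Proof.* Index the non-zero entries by increasing magnitude and let $\sigma_j$ be the norm of the first $j$ of them. Let $k_l$ count the $j$ with $2^{l-1}<\sigma_j\le2^l$. Fix $i$, let $J=\{j:\sigma_j\le2^{i+1}\}$, and let $Z\subseteq\operatorname{supp}x$ satisfy $\|x_Z\|\le2^i$.

We claim that $\|x_Z\|_1\le\|x_J\|_1$. This is clear if $Z\subseteq J$. Otherwise, the first entry after $J$ has a magnitude $\xi\le2^i$, so that $\|x_J\|^2>4^{i+1}-4^i>\|x_Z\|^2$. Hence

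$$\|x_{Z\setminus J}\|_1\le\|x_{Z\setminus J}\|^2/\xi\le\|x_{J\setminus Z}\|^2/\xi\le\|x_{J\setminus Z}\|_1,$$

which proves the claim. By Cauchy–Schwarz, $s_i\le\sum_{l\le i+1}2^{l-i}\sqrt{k_l}$. Young's convolution inequality and $\sum_l k_l\le K$ complete the proof. $\square$

The repair procedure is a Frank–Wolfe iteration [19] over sparse vectors.

**Lemma 12.** *For every $A'\ge1$, there are a constant $C_2\ge1$, depending only on $A'$, $t$ and $\delta$, and a deterministic procedure with the following property. Given $z$ and $R>0$, it uses at most $C_2$ products and returns a $K$-sparse $z'$. If $\|x-z\|\le A'R$ and $\nu\le R/C_2$, then $\|y-\Phi z'\|\le R$.*

*Proof.* In this proof, $C$ may depend on $A'$ but not on a small parameter $\varepsilon$. Normalise $R=1$ and assume $\nu\le\varepsilon$. Put $u_0=H_K(z)$, $\lambda=\varepsilon^6$ and

$$f(u)=\tfrac12\|y-\Phi u\|^2,\qquad g(v)=\varepsilon\,\frac{\|v\|_1-\|x\|_1}{\sqrt K}+\varepsilon^2\|v-u_0\|^2 .$$

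Let $v_k$ minimise $\langle\nabla f(u_k),v\rangle+g(v)$ over $K$-sparse $v$, and set $u_{k+1}=(1-\lambda)u_k+\lambda v_k$. The unknown constant $\|x\|_1$ does not affect $v_k$, which is found by soft thresholding and keeping $K$ entries.

Define $g_0=g(u_0)$, $g_{k+1}=(1-\lambda)g_k+\lambda g(v_k)$ and $F_k=f(u_k)+g_k$. Comparing $v_k$ with $x$ and using the convexity of $f$ gives

$$F_{k+1}\le(1-\lambda)F_k+\lambda\big(f(x)+g(x)\big)+\tfrac12\lambda^2\|\Phi(v_k-u_k)\|^2,$$

where $f(x)+g(x)\le C\varepsilon^2$. Comparing $v_k$ with $u_0$ gives $\varepsilon^2\|v_k-u_0\|\le2\|y-\Phi u_k\|+\varepsilon$, and hence $\|\Phi(v_k-u_k)\|^2\le C\varepsilon^{-4}(1+f(u_k))$. Moreover, $g(v)\ge-\varepsilon\|x-v\|+\varepsilon^2\|v-u_0\|^2\ge-C$, so that $f(u_k)\le F_k+C$. Therefore

$$F_{k+1}\le(1-\lambda)F_k+C\lambda\varepsilon^2\big(1+(F_k)_+\big).$$

As $F_0\le C$, we reach $F_k\le C\varepsilon^2$ after $O(\lambda^{-1}\log(1/\varepsilon))$ steps.

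Let $d=x-u_k$. By convexity $g(u_k)\le g_k$, so that $f(u_k)+\varepsilon(\|u_k\|_1-\|x\|_1)/\sqrt K\le C\varepsilon^2$. Also,

$$\|u_k\|_1-\|x\|_1\ge\|d_{S^c}\|_1-\|d_S\|_1\ge-\sqrt K\|d\|.$$

It follows that $\|d_{S^c}\|_1-\|d_S\|_1\le C\varepsilon\sqrt K$ and $\|\Phi d\|^2\le C(\varepsilon^2+\varepsilon\|d\|)$. Lemma 9 now gives $\|d\|\le C\varepsilon$. For a small constant $\varepsilon$, the vector $z'=H_K(u_k)$ has residual at most $\nu+4\|d\|\le1$. $\square$

### 5.2. The energy estimate

The following lemma is the core of the argument. Define the cost of step $i$ as

$$p_i=\mu\|x_{U_i}\|_1^2/R_i^2 .$$

**Lemma 13.** *Let $n_0<n$ be the last restart before step $n$, or $0$ if there was none. Suppose that $\nu\le R_n$ and that*

$$|U_i^c\setminus S|\le\frac{(t-1)K}{2L}\qquad(n_0<i\le n).\tag{3}$$

*Then the vector $x^{[n]}$ computed in (2) satisfies*

$$\Gamma(x^{[n]})\le C_3R_n\Big(1+\sum_{n_0<i\le n}p_i\Big)^{1/2},$$

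*where $C_3\ge1$ does not depend on $A$ or $B$.*

*Proof.* For all $i\le n_0$, the vector $x^{[i]}$ equals the $K$-sparse vector $x^{[n_0]}$, and $\Gamma(x^{[n_0]})\le R_{n_0}$. By lemma 10, these $r^{[i]}$ are $2K$-sparse, with

$$\|r^{[i]}\|\le3\theta^{\,n_0-i}/\eta .\tag{4}$$

Let $q_\pm(v)=\|v\|^2\pm\langle Dv,v\rangle/\delta$ and define the energy

$$V_n=\frac12\sum_{k\in\mathbb Z}\Big[q_-\Big(\sum_{i\le n}w_{i-k}r^{[i]}\Big)+q_+\Big(\sum_{i\le n}(-1)^iw_{i-k}r^{[i]}\Big)\Big].\tag{5}$$

Expanding the squares gives

$$V_n=\sum_{\substack{i,j\le n\\ i-j\text{ even}}}\varphi_{i-j}\langle r^{[i]},r^{[j]}\rangle-\frac1\delta\sum_{\substack{i,j\le n\\ i-j\text{ odd}}}\varphi_{i-j}\langle Dr^{[i]},r^{[j]}\rangle .$$

By (4), all sums converge absolutely and $V_{n_0}\le C$.

*Upper bound on the energy.* Collecting the terms that contain $r^{[n]}$ gives

$$V_n-V_{n-1}=\|r^{[n]}\|^2-\langle r^{[n]},m\rangle,\tag{6}$$

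where

$$R_nm=\sum_{l\text{ odd}}c_lD(x-x^{[n-l]})+\sum_{l\text{ even}}c_l(x-x^{[n-l]}).$$

We have $D(x-x^{[i]})=x-a^{[i]}+\Phi^T\tilde e$ and $\sum_lc_l=1$. Hence $R_nm=x-b^{[n]}+\bar c\,\Phi^T\tilde e$, where $0\le\bar c=\sum_{l\text{ odd}}c_l\le C$, and

$$R_n^2(V_n-V_{n-1})=\langle x-x^{[n]},\,b^{[n]}-x^{[n]}\rangle-\bar c\,\langle\Phi(x-x^{[n]}),\tilde e\rangle .$$

By (2), $b^{[n]}-x^{[n]}$ is a subgradient of the convex function $\mu\|z_{U_n}\|_1^2$ at $x^{[n]}$. Writing $\ell_i=\|x^{[i]}_{U_i}\|_1/R_i$ for $i>n_0$, we obtain

$$V_n-V_{n-1}\le p_n-\mu\ell_n^2+C\frac{\nu}{R_n}\|\Phi r^{[n]}\|.\tag{7}$$

The same holds at every step between $n_0+1$ and $n$.

*Lower bound on the energy.* For $i\le n_0$, let $\ell_i=\|r^{[i]}\|_1$. By (4), $\sum_{i\le n_0}\ell_i\le C\sqrt K$. Fix $k$ in (5), and let $P$ be the union of $S$ and the sets $U_i^c$ with $n_0<i\le n$ and $w_{i-k}\ne0$. There are at most $L$ such sets, so that lemma 8 applies to $P$ by (3). Every $r^{[i]}$ in this window satisfies $\|r^{[i]}_{P^c}\|_1\le\ell_i$. Using Young's inequality with $\|w\|=1$ and $\|w\|_1^2\le L$, we find

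$$V_n\ge-\frac{C_1}K\sum_k\Big(\sum_{i\le n}w_{i-k}\ell_i\Big)^2\ge-\frac{2C_1}K\Big[\Big(\sum_{i\le n_0}\ell_i\Big)^2+L\sum_{n_0<i\le n}\ell_i^2\Big].$$

Since $\mu=8C_1L/K$, this gives

$$V_n\ge-C-\frac\mu4\sum_{n_0<i\le n}\ell_i^2 .\tag{8}$$

*From the energy to the error.* Let $V_n'$ be (5) with $r^{[n]}$ replaced by $r^{[n]}/2$. The proof of (8) applies to $V_n'$ as well. By (6),

$$V_n'=\tfrac12(V_{n-1}+V_n)-\tfrac14\|r^{[n]}\|^2 .$$

Bounding $V_n'$ from below by (8), and $V_{n-1}$ and $V_n$ from above by summing (7), yields

$$\tfrac14\|r^{[n]}\|^2+\tfrac\mu4\ell_n^2\le C+\sum_{n_0<i\le n}\Big(p_i+C\frac\nu{R_i}\|\Phi r^{[i]}\|\Big).\tag{9}$$

Let $Y$ be the maximum of $\|r^{[i]}\|+\ell_i/\sqrt K$ over $n_0<i\le n$. By (3), $\|r^{[i]}\|_1\le C\sqrt K\,Y$, and so $\|\Phi r^{[i]}\|\le CY$ by lemma 1. Also, $\sum_{i\le n}\nu/R_i\le C$. Applying (9) at the step where $Y$ is attained gives $Y^2\le C(1+\sum p_i+Y)$, and hence $Y^2\le C(1+\sum p_i)$. Finally,

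$$\Gamma(x^{[n]})/R_n\le\|\Phi r^{[n]}\|+1+\|r^{[n]}\|_1/\sqrt K\le C(1+Y).\qquad\square$$

### 5.3. Proof of the error bound in theorem 3

*Proof.* Choose, in this order,

$$A=2C_3,\qquad A'=\frac{6A}{\eta\rho},\qquad B=A'\sqrt{\frac2{t-1}},$$

and take $C_2$ from lemma 12. Every accepted iterate satisfies $\Gamma(x^{[n]})\le AR_n$, so that, by lemma 10,

$$\|x-x^{[n]}\|\le(2AR_n+\nu)/\eta.\tag{10}$$

Call step $n$ *regular* if $R_n\ge C_2\nu$. At a regular step, (10) gives $\|x-x^{[n-1]}\|\le A'R_n$. Any repair at this step therefore succeeds. Furthermore,

$$|U_n^c\setminus S|\le(A'R_n/\tau_n)^2=(t-1)K/(2L),$$

so that (3) holds.

We now count the repairs at regular steps. If the test fails at step $n$, then lemma 13 gives $\sum_{n_0<i\le n}p_i>1$. These intervals are disjoint for different repairs. The number of repairs is thus at most $\sum_n\min(1,p_n)$, where the sum is over the regular steps.

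Split $U_n$ into the set $Z_n'$ on which $|x_j|\le2\tau_n$ and the remainder $Z_n$. For the first part, $\min(1,u^2)\le u$ gives

$$\sum_n\min\Big(1,\frac{\mu\|x_{Z_n'}\|_1^2}{R_n^2}\Big)\le\frac{CL}K\sum_{j\in S}\ \sum_{n:\,|x_j|\le2\tau_n}\frac{|x_j|}{\tau_n}\le CL,$$

because each inner sum is geometric. On $Z_n$, we have $|x_j|\le2|x_j-x_j^{[n-1]}|$, so that $\|x_{Z_n}\|\le2A'R_n$. Each dyadic interval contains at most $C$ of the numbers $2A'R_n$, and lemma 11 gives

$$\sum_n\frac{\mu\|x_{Z_n}\|_1^2}{R_n^2}\le C\mu K\le CL .$$

There are therefore at most $CL$ repairs at regular steps. If step $n$ is regular, the first $n$ steps need at most $2n+CL$ products.

Let $n$ be the last accepted step. If step $n+1$ is not regular, then (10) bounds the error by $C\nu$. Otherwise, the algorithm ran out of products, and $n\ge T-CL$. In that case,

$$R_n\le\sqrt2\,\theta^n\|x\|+\nu,\qquad \theta^n\le\rho^T\exp(CT/L^2+CL)\le\rho^Te^{CT^{1/3}} .$$

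We insert this into (10). The final application of $H_K$ at most doubles the error, and the tail of the original signal adds at most $\tilde\epsilon$. $\square$

## 6. PROOF OF THE LOWER BOUNDS

The matrices below are not wide, but this is no restriction. Taking the direct sum with an admissible Gaussian matrix with sufficiently many columns gives hard instances with $M=O(K\log(N/K))\ll N$.

### 6.1. Hiding a chain of vectors

The next lemma shows that each product uncovers at most one link of a random chain. Its proof adapts the information recursion of [20].

**Lemma 14.** *Fix $\sigma>0$ and a tridiagonal matrix $J$. Let $g_1,g_2,\dots\in\mathbb R^M$ be independent random vectors with independent, centred entries that are bounded by a fixed multiple of $M^{-1/2}$. Let*

$$\Xi=\Xi_0+\sum_{i,j}J_{ij}g_ig_j^T+\sigma W,$$

*where $\Xi_0$ is deterministic and $W$ is an independent $M\times M$ matrix with i.i.d. $\mathcal N(0,1/M)$ entries. Suppose that an algorithm knows $g_1$, makes $k$ products with $\Xi$ or $\Xi^T$ and outputs a unit vector $v$. Then, for fixed $k$ and $M\to\infty$,*

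$$\mathbb E\langle v,g_i\rangle^2=O(1/M)\qquad\text{for all }i>k+1 .$$

*Proof.* Fix the randomness of the algorithm and answer each query $q$ with both $\Xi q$ and $\Xi^Tq$. We may then assume that the queries $q_1,\dots,q_k$ are orthonormal. We use induction on $k$.

Let $\Delta$ be the sum of the terms of $\Xi$ that involve some $g_i$ with $i>k+1$. As $J$ is tridiagonal, $\Delta$ involves only vectors $g_i$ with $i\ge k+1$. The query $q_l$ is computed from $l-1$ answers, so that the induction hypothesis gives

$$\mathbb E\big(\|\Delta q_l\|^2+\|\Delta^Tq_l\|^2\big)=O(1/M)\qquad(l\le k).$$

Compare the joint law of the $g_i$ and the answers under $\Xi$ with their law under $\Xi-\Delta$. Conditionally on the $g_i$ and the past, each query reveals fresh Gaussian entries of variance $\sigma^2/M$ in a suitable orthonormal basis. Their means under the two laws differ by the corresponding entries of $\Delta$. By the chain rule, the relative entropy of the first law with respect to the second is at most

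$$\frac M{2\sigma^2}\sum_{l\le k}\mathbb E\big(\|\Delta q_l\|^2+\|\Delta^Tq_l\|^2\big)=O(1).$$

For $k=0$, the sum is empty. Under the second law, $v$ is independent of $g_i$ for $i>k+1$, so that Hoeffding's inequality gives $\mathbb E\exp(c'M\langle v,g_i\rangle^2)\le2$ for a fixed $c'>0$. The Donsker–Varadhan inequality now gives $c'M\,\mathbb E\langle v,g_i\rangle^2\le O(1)+\log2$ under the first law. $\square$

### 6.2. Proof of theorem 4

We hide a bidiagonal system whose smallest squared singular value may fall below $\alpha$ by an amount of order $T^{-2/3}$. A few extra rows restore the restricted isometry without revealing the support.

*Construction.* Let $m=T+1$ and $L=2\lceil m^{1/3}\rceil$, and let $\gamma=c_0/L^2$ for a small constant $c_0$. Define $\lambda$, $\lambda'$ and $\vartheta$ by

$$\lambda-\lambda'=\sqrt{\alpha-\gamma},\qquad\lambda+\lambda'=\sqrt\beta,\qquad\vartheta=\lambda'/\lambda .$$

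Then $\vartheta\ge\rho(1+c\gamma)$. We fix $T$, then choose $p,\sigma>0$ small, and finally let $n\to\infty$. Limits are in probability, and $O(\cdot)$ may depend on $T$.

Divide $N=mn$ coordinates into $m$ blocks of size $n$, and let $K=\lceil2pN\rceil$. Let $\xi\in\{0,1\}^N$ have i.i.d. entries of mean $p$. Let $v_i$ be the restriction of $\xi$ to block $i$, normalised to unit length, and let $h_i$ be the restriction of $(\xi-p\mathbf 1)/\sqrt{pn}$ to that block. Then $\|h_i-v_i\|\to\sqrt p$. Let $u_1,\dots,u_m$ be independent and uniform on $\{\pm N^{-1/2}\}^N$, and let $u_{m+1}=0$.

Write $s_i(v)$ for the sum of $v$ over block $i$, with $s_i=0$ for $i\notin[1,m]$. With $\psi=\delta/(8t)$, define a deterministic matrix with $m+L-1$ non-zero rows by

$$(\Psi v)_k=\sqrt{\frac{\psi}{KL}}\,\big(s_{k+1}(v)+\dots+s_{k+L}(v)\big).$$

Note that $\|\Psi v\|\le\sqrt{\psi/K}\sum_i|s_i(v)|$. With $W$ as in lemma 14, restricted to its first $N$ columns, set

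$$\Phi v=\Big(v-\sum_ih_i\langle h_i,v\rangle,\ \ \sum_i(\lambda u_i-\lambda'u_{i+1})\langle h_i,v\rangle,\ \ \Psi v\Big)+\sigma Wv .$$

*Restricted isometry.* Write a $\lceil tK\rceil$-sparse unit vector as $v=\sum_ia_iv_i+v^\perp$, with $v^\perp$ orthogonal to all $v_i$, and extend $a$ by zero to $\mathbb Z$. Uniformly in $v$, we have $\|\Phi v\|^2=Q(v)+O(\sqrt p+\sigma)+o(1)$, where

$$Q(v)=G(a)+\|v^\perp\|^2+\|\Psi v\|^2,\qquad G(a)=\sum_{i=1}^m(\lambda a_i-\lambda'a_{i-1})^2 .$$

Only entries outside $\operatorname{supp}\xi$ contribute to $s_i(v^\perp)$, and there $v^\perp$ equals $v$. Hence

$$\|\Psi v^\perp\|^2\le(\psi/K)\lceil tK\rceil\|v^\perp\|^2\le(\delta/4)\|v^\perp\|^2.$$

With $\bar a_k=(a_{k+1}+\dots+a_{k+L})/L$, we also have $\|\Psi\sum_i a_iv_i\|^2=F(a)+o(1)$, where $F(a)=\frac{\psi L}{2m}\|\bar a\|^2$. Up to $o(1)$, therefore,

$$G(a)+\tfrac12F(a)+\big(1-\tfrac\delta4\big)\|v^\perp\|^2\le Q(v)\le G(a)+2F(a)+\big(1+\tfrac\delta2\big)\|v^\perp\|^2 .\tag{11}$$

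Let $a^\pm_i=a_i\pm a_{i-1}$. Expanding $G$ shows that

$$(\alpha-\gamma)\|a\|^2+\lambda'(\lambda-\lambda')\|a^-\|^2\le G(a)\le\beta\|a\|^2-\lambda\lambda'\|a^+\|^2 .$$

For $\gamma\le\alpha/2$, both $\lambda'(\lambda-\lambda')$ and $\lambda\lambda'$ are bounded below by a positive constant.

As $L$ is even, $\|\bar a\|\le\|a^+\|/2$. Thus $G(a)+2F(a)\le\beta\|a\|^2$ for large $T$. In the other direction, $\|a-\bar a\|\le L\|a^-\|$, so that $\|a\|^2\le2\|\bar a\|^2+2L^2\|a^-\|^2$. Since $L/m\ge L^{-2}$, there is a constant $c$, independent of $c_0$, with

$$G(a)+\tfrac12F(a)\ge(\alpha-\gamma+cL^{-2})\|a\|^2.$$

Taking $c_0\le c/2$ makes this at least $(\alpha+\gamma)\|a\|^2$. By (11), $Q(v)$ lies in $[\alpha+\gamma,\beta]$ up to $o(1)$. After multiplication by a fixed scalar slightly below one, $\Phi$ is thus admissible with probability tending to one, provided that $p$ and $\sigma$ are small. We scale $y$ by the same factor and suppress it below.

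*The signal.* Let $x=\sum_i\vartheta^{i-1}v_i$. This vector is $K$-sparse with probability tending to one, and $\|x\|^2\le1/(1-\vartheta^2)$. The vector $\Psi x$ converges to a deterministic vector $y_0$, and

$$\sum_i\vartheta^{i-1}(\lambda u_i-\lambda'u_{i+1})=\lambda u_1 .$$

The observation $y=(0,\lambda u_1,y_0)$ therefore has noise $\|e\|=O(\sqrt p+\sigma)+o(1)$.

The matrix $\Phi$ consists of the first $N$ columns of a matrix of the form in lemma 14, with

$$(g_1,\dots,g_{2T+2})=(u_1,h_1,u_2,h_2,\dots,u_m,h_m),$$

where the $h_i$ occupy the first group of coordinates and the $u_i$ the second. The observation depends only on $g_1$. After $2T$ products, the output thus satisfies $|\langle\hat x,h_m\rangle|\le o(1)\|\hat x\|$. As $\langle x,h_m\rangle/\|h_m\|\to\sqrt{1-p}\,\vartheta^T$, its error is at least $\sqrt{1-p}\,\vartheta^T-o(1)$.

Given any $\omega<\sqrt{1-\vartheta^2}\,\vartheta^T$ and any finite constant in (1), we can choose $p$ and $\sigma$ so that (1) fails with probability tending to one. It then fails with probability above $1/2$ on some fixed admissible instance. Hence, for large $T$,

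$$\omega_T\ge\sqrt{1-\vartheta^2}\,\vartheta^T\ge\rho^Te^{cT^{1/3}}.\qquad\square$$

If we delete $\Psi$, take $K=N$ and let $\gamma$ increase to $0$ through negative values, the support carries no information and the same argument gives the bound $\sqrt{1-\rho^2}\,\rho^T$. The oracle's optimal factor is therefore $\Theta(\rho^T)$, even with randomisation.

### 6.3. Proof of theorems 5 and 6

Let $q=\max(1/2,\sqrt{1-1/t})$ and $p=1-q\le q$. A direct calculation gives

$$f:=q+\frac{(t-1)p^2}q=\frac{2\delta_*}{1+\delta_*},\qquad\text{so that}\qquad 1-f=\frac{1-\delta_*}{1+\delta_*}.\tag{12}$$

We use two-level null vectors of the kind that defeat Basis Pursuit in [9], [7]. Such a vector is a centred indicator vector, and this allows it to be hidden from other algorithms too.

*Proof of theorem 5.* Let $x\in\{0,1\}^N$ have i.i.d. entries of mean $p$, and let $K=\lceil pN+N^{2/3}\rceil$, so that $x$ is $K$-sparse with probability tending to one. Put

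$$h=\frac{x-p\mathbf 1}{\sqrt{pqN}},\qquad\Phi=I-(1-\sigma^{1/4})hh^T+\sigma W,\qquad y=p\mathbf 1 .$$

As $N\to\infty$, we have $\|h\|\to1$ and $\langle x,h\rangle/\|x\|\to\sqrt q$, and the noise satisfies $\|e\|\le(O(\sigma^{1/4})+o(1))\|x\|$. The $\lceil tK\rceil$ largest entries of $h$ have squared norm at most

$$\frac{Kq^2+(\lceil tK\rceil-K)p^2}{pqN}=f+o(1).$$

On $\lceil tK\rceil$-sparse unit vectors, $\|\Phi v\|^2$ thus lies between $1-f+f\sqrt\sigma-O(\sigma)$ and $1+O(\sigma)$, up to $o(1)$. By (12), a fixed multiple of $\Phi$ is admissible for small $\sigma$, and we scale $y$ accordingly.

Apply lemma 14 with $g_{2T+2}=h$ and all other $g_i=0$. The output is asymptotically orthogonal to $h$, so that its error is at least $(\sqrt q-o(1))\|x\|$. Taking $\sigma$ small, as in section 6.2, gives $\omega_T\ge\sqrt q\ge1/\sqrt2$. $\square$

*Proof of theorem 6.* Let $\varepsilon>0$ be a small constant, let $K\ge2/\varepsilon$ and let $M=N=\lfloor(1-2\varepsilon)K/p\rfloor$. Give the algorithm $y=\sqrt\beta\,p\mathbf 1$ and answer its at most $\varepsilon K$ queries as if $\Phi=\sqrt\beta I$. Let $\mathcal V$ be the span of $\mathbf 1$, the queries and the output $\hat x$.

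As in the rounding argument of [21], choose a vertex $x$ of the non-empty polytope

$$\{x\in[0,1]^N:\ x-p\mathbf 1\perp\mathcal V\}.$$

At most $\dim\mathcal V\le2\varepsilon K$ of its entries are fractional, and its entries sum to $pN$. Hence $x$ is $K$-sparse, and $h=x-p\mathbf 1$ satisfies

$$\|h\|^2=\|x\|^2-p^2N\ge(q-O(\varepsilon))K.$$

The entries of $h$ have magnitude at most $q$ on the support of $x$ and magnitude $p$ elsewhere. Any $\lceil tK\rceil$ of them therefore carry at most a fraction $f+O(\varepsilon)$ of $\|h\|^2$. By (12) and $\delta>\delta_*$, the matrix

$$\Phi=\sqrt\beta\,\big(I-hh^T/\|h\|^2\big)$$

is admissible for small $\varepsilon$. It satisfies $\Phi x=y$ and agrees with all the answers given. Since $h$ is orthogonal to $\hat x$ and to $\mathbf 1$,

$$\|x-\hat x\|\ge\|h\|\ge(\sqrt q-O(\varepsilon))\|x\|\ge\tfrac23\|x\|.\qquad\square$$

## 7. CONCLUSIONS

A dimension free guarantee of the kind proved for Iterative Hard Thresholding exists precisely when the restricted isometry constant is below the threshold of Basis Pursuit. Throughout this range, a thresholding algorithm converges at the same exponential rate as the best method that is given the support. The price of not knowing the support is of order $T^{1/3}$ iterations out of $T$, and no algorithm can reduce this order.
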